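\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\ER}{\exists\mathbb R}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Factoring a monotone matrix into $M$-matrices is as hard as solving polynomial equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical way to prove that a matrix is monotone is to factor it into $M$-matrices. We study how hard it is to decide whether a rational monotone matrix has such a factorization. For every fixed number $k\ge2$ of factors, the problem is complete for the existential theory of the reals ($\ER$). So is Lorenz's sufficient condition for two factors, even for symmetric positive definite matrices. When the number of factors is unrestricted, the problem is $\ER$-hard, already for irreducible symmetric positive definite matrices close to the identity. It is $\ER$-complete on the matrices whose inverse has determinant equal to the product of its diagonal entries. It follows that the embedding problem for time-inhomogeneous Markov chains is $\ER$-hard. Finally, for every real algebraic number $\alpha$ there is a rational monotone matrix that is a product of $M$-matrices over a subfield of $\mathbb R$ exactly when that field contains $\alpha$. The proofs are reductions from non-negative matrix factorization and use Shitov's universality theorem.
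\end{abstract}

\section{Introduction}

A real square matrix is monotone if it has a non-negative inverse. Such matrices give discrete maximum principles, and in the irreducible case their smallest eigenvalue has a positive eigenvector. For $M$-matrices, the Noda iteration \cite{Noda} and its inexact versions \cite{JLL} compute this eigenvector while preserving positivity. Liu \cite{Liu} extended the inexact iteration to monotone matrices, and named products of $M$-matrices as examples that lie outside the smaller class.

These products can still be treated by $M$-matrix methods, provided that the factors are known. If $A=M_1\cdots M_k$ and $\lambda>0$, then $A\mathbf x=\lambda\mathbf x$ is equivalent to the cyclic system $M_l\mathbf z_l=\lambda^{1/k}\mathbf z_{l-1}$ with $\mathbf z_0=\mathbf z_k=\mathbf x$. This raises the question of which monotone matrices are products of $M$-matrices, and how one can tell. It has been studied in two fields.

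In numerical analysis, factorization is a main tool for proving that a high order scheme is monotone. The method goes back to Bramble and Hubbard \cite{BH}. Lorenz \cite{Lorenz} gave a sufficient condition for two factors, which asks for a suitable splitting of the negative entries. Such splittings have been found by hand for particular finite element matrices \cite{LZ,CZ}.

In probability, the same question appears as the embedding problem for time-inhomogeneous Markov chains \cite{Goodman,J1}. Every embeddable stochastic matrix is a limit of products of inverse $M$-matrices, and interior points of the embeddable set are finite products \cite{J2}. The possible zero patterns were studied in \cite{KW}. Much is known for three states \cite{JR}, where Robert \cite{Robert} recently proved that seven elementary factors suffice. Baake and Sumner \cite{BS} review the subject and discuss the case of four states. The time-homogeneous problem, which asks for a matrix logarithm with a given sign pattern, is NP-hard \cite{CEW}.

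In this paper we show that recognizing products of $M$-matrices is at least as hard as deciding whether an arbitrary system of polynomial equations has a real solution. The latter problem defines the complexity class $\ER$, which satisfies $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$ \cite{Canny,SS}. Our results, for rational input matrices, are the following.
\begin{itemize}
\item For each fixed $k\ge2$, recognizing products of $k$ $M$-matrices is $\ER$-complete. Checking Lorenz's condition is also $\ER$-complete.
\item It is $\ER$-hard to distinguish products of $14$ $M$-matrices from monotone matrices that are not even limits of products of any length. This holds for irreducible symmetric positive definite matrices in any fixed neighbourhood of the identity.
\item The unrestricted problem is $\ER$-complete on the matrices that attain equality in Goodman's determinant inequality. The corresponding statements hold for the embedding problem.
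\item The factors of a rational matrix can be forced to generate any given real algebraic number.
\end{itemize}
In contrast, monotonicity itself can be checked in polynomial time by exact inversion.

We reduce from non-negative matrix factorization, whose NP-hardness is due to Vavasis \cite{Vavasis} and whose universality is due to Shitov \cite{Shitov}. Owen, Kolchinsky and Wolpert \cite{OKW} used a non-negative factorization to realize a stochastic matrix by a chain with additional hidden states. We use intermediate indices in a similar way, but a reduction needs two further properties. The product must be computable without knowing the factorization, and every way of factoring the product must reveal one.

Section 2 collects notation and known facts. In Section 3 we put non-negative factorizations into a balanced form, which gives the first property. Section 4 proves the second property and the hardness theorems. Section 5 treats the class on which we obtain completeness, and the embedding problem. Section 6 gives examples with irrational factors, and Section 7 concludes.

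\section{Preliminaries and Notation}

Inequalities between matrices are entrywise. We write $\one$ for a vector of ones of the appropriate length, and $E_{ij}$ for the matrix whose only nonzero entry is a $1$ in position $(i,j)$. The letter $F$ denotes a subfield of $\mathbb R$. A factorization is \emph{over $F$} if all its factors have entries in $F$. Inputs to decision problems are rational and written in binary.

\begin{definition}
A matrix $A$ is monotone if it is nonsingular and $A^{-1}\ge0$. An $M$-matrix is a monotone matrix whose off-diagonal entries are non-positive.
\end{definition}

The identity is an $M$-matrix, so a product of $k$ $M$-matrices is also a product of $k+1$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] The inverse $B$ of an $M$-matrix has a positive diagonal. If $b_{ij}>0$ and $b_{jk}>0$, then $b_{ik}>0$.
\item[(ii)] If a product of non-negative matrices with positive diagonals vanishes in position $(i,j)$, then so does each factor.
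\item[(iii)] A nonsingular matrix $A$ is a product of $M$-matrices over $F$ if and only if
\begin{equation}\label{word}
A^{-1}=D\,(I+t_1E_{i_1j_1})\cdots(I+t_mE_{i_mj_m})
\end{equation}
over $F$, where $D$ is a positive diagonal matrix, $t_l\ge0$ and $i_l\ne j_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the Neumann series, and (ii) from expanding the product.

For (iii), Gaussian elimination writes an $M$-matrix over $F$ as $LDU$ over $F$, with $D$ positive diagonal and $L,U$ unit triangular $M$-matrices \cite[Chapter 6]{BP}. Taking $L$ column by column and $U$ row by row expresses them as products of matrices $I-tE_{ij}$ with $t\ge0$. Positive diagonal factors can be moved past these matrices by rescaling $t$. Conversely, every factor in (\ref{word}) is the inverse of an $M$-matrix.
\end{proof}

\subsection{Non-negative rank}

A decision problem belongs to $\ER$ if it reduces in polynomial time to the solvability over $\mathbb R$ of a finite system of polynomial equations and inequalities with rational coefficients. For a non-negative matrix $Z$ over $F$, let $\rk_F(Z)$ be the least inner dimension of a factorization $Z=XY$ with $X,Y\ge0$ over $F$. We use the following form of Shitov's universality theorem.

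\begin{theorem}[\cite{Shitov}]\label{shitov}
\begin{enumerate}
\item[(i)] Given a non-negative rational matrix $Z_0$ and an integer $r_0$, it is $\ER$-complete to decide whether $\rk_{\mathbb R}(Z_0)\le r_0$.
\item[(ii)] From a system of rational polynomial equations of degree at most two, one can compute such a pair $(Z_0,r_0)$ in polynomial time with the following property. For every $F$, we have $\rk_F(Z_0)\le r_0$ if and only if the system has a solution with all coordinates in $F\cap[0,1]$.
\end{enumerate}
\end{theorem}

Part (ii) is needed only in Section 6.

\subsection{Embeddable stochastic matrices}

A stochastic matrix $P$ is \emph{embeddable} if $P=P(0,1)$ for a continuous family of stochastic matrices $P(s,t)$, $0\le s\le t\le1$, such that $P(s,s)=I$ and $P(s,t)P(t,u)=P(s,u)$. A \emph{Poisson matrix} is a stochastic matrix with a positive diagonal and at most one nonzero off-diagonal entry. Finite products of Poisson matrices are embeddable. Every embeddable matrix is nonsingular and is a limit of such products \cite{Goodman,J1}.

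\begin{lemma}\label{embed}
Let $A$ be monotone and $P=\diag(A^{-1}\one)^{-1}A^{-1}$. If $A$ is a product of $M$-matrices, then $P$ is embeddable. If $P$ is embeddable, then $A$ is a limit of products of $M$-matrices.
\end{lemma}

\begin{proof}
In the first case, (\ref{word}) gives $P=B_1\cdots B_m$, where each $B_l\ge0$ has a positive diagonal and at most one other nonzero entry. Put $D_l=\diag(B_{l+1}\cdots B_m\one)$, so that $D_0=D_m=I$. Then $P$ is the product of the Poisson matrices $D_{l-1}^{-1}B_lD_l$. The second assertion holds because the inverse of a Poisson matrix is an $M$-matrix.
\end{proof}

\section{Balanced factorizations and some basic properties}

Fix a non-negative rational $p_0\times q_0$ matrix $Z_0$ and an integer $r_0$. Leaving out trivial instances and scaling $Z_0$, we assume that $\one^TZ_0\one=1$ and $1\le r_0\le\min(p_0,q_0)$. Put $p=p_0+1$, $q=q_0+1$, $r=r_0+1$ and
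\[
Z=\begin{bmatrix}Z_0&0\\ r_0\one^T&1\end{bmatrix}\in\mathbb Q^{p\times q},
\qquad
\eta=\bigl(1,\dots,1,\ r_0(q_0-1)+2\bigr)^T\in\mathbb Q^r .
\]
Then
\begin{equation}\label{mass}
\sigma:=\one^TZ\one=r_0q_0+2=\one^T\eta .
\end{equation}

\begin{definition}
A factorization $Z=XY$ with $X,Y\ge0$ and inner dimension $r$ is balanced if $\one^TX=\one^T$ and $Y\one=\eta$.
\end{definition}

Let $U=\one\one^T$, of size $p\times r$, and $V=\eta\one^T$, of size $r\times q$. Every balanced factorization satisfies $X\le U$, $Y\le V$ and
\begin{equation}\label{three}
\one^T(U-X)=(p-1)\one^T,\qquad XY=Z,\qquad (V-Y)\one=(q-1)\eta .
\end{equation}
The purpose of balancing is that the three right-hand sides do not depend on $X$ and $Y$.

Let $n=p+r+q+2$. We partition $n\times n$ matrices into blocks numbered $0,\dots,4$, of sizes $1,p,r,q,1$. Capital letters with subscripts denote blocks, and small letters denote entries. Define non-negative matrices $C$ and $R$ by listing their nonzero blocks:
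\begin{gather*}
C_{01}=\one^T,\qquad C_{12}=U,\qquad C_{23}=V,\qquad C_{34}=\one,\\
R_{02}=(p-1)\one^T,\qquad R_{13}=Z,\qquad R_{24}=(q-1)\eta .
\end{gather*}

\begin{lemma}\label{equiv}
For every $F$, the following statements are equivalent:
\begin{enumerate}
\item[(a)] $\rk_F(Z_0)\le r_0$;
\item[(b)] $Z$ has a balanced factorization over $F$;
\item[(c)] there are $N,N'\ge0$ over $F$ with $N+N'=C$ and $NN'=R$;
\item[(d)] there are $N,N'\ge0$ over $F$ with $N+N'=C$ and $NN'\ge R$;
\item[(e)] $\rk_F(Z)\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). Write $Z_0=X_0Y_0$ with $X_0,Y_0\ge0$ and inner dimension $r_0$. If a row of $Y_0$ vanishes, replace it by $\one^T$ and set the corresponding column of $X_0$ to zero. After a diagonal scaling, we may therefore assume $Y_0\one=\one$. The entries of $X_0$ then sum to $1$. Hence $\mathbf w^T=\one^T-\one^TX_0$ is non-negative, and $\mathbf w^T\one=r_0-1$. The matrices
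\[
X=\begin{bmatrix}X_0&0\\ \mathbf w^T&1\end{bmatrix},\qquad
Y=\begin{bmatrix}Y_0&0\\ r_0\one^T-\mathbf w^TY_0&1\end{bmatrix}
\]
are non-negative and form a balanced factorization.

(b)$\Rightarrow$(c). Let the nonzero blocks of $N$ be $N_{01}=\one^T$, $N_{12}=X$ and $N_{23}=V-Y$. Those of $N'=C-N$ are $N'_{12}=U-X$, $N'_{23}=Y$ and $N'_{34}=\one$. Now (\ref{three}) says that $NN'=R$.

The implication (c)$\Rightarrow$(d) is trivial.

(d)$\Rightarrow$(e). Put $X=N_{12}$ and $Y=N'_{23}$. Block $(0,2)$ of the inequality gives
\[
(p-1)\one^T\le N_{01}N'_{12}\le\one^T(U-X),
\]
so $\one^TX\le\one^T$. In the same way, block $(2,4)$ gives $Y\one\le\eta$. Block $(1,3)$ gives $XY\ge Z$. On the other hand, $\one^TXY\one\le\one^T\eta=\one^TZ\one$ by (\ref{mass}). Therefore $XY=Z$.

(e)$\Rightarrow$(a). Write $Z$ as a sum of $r$ terms $\mathbf x\mathbf y^T$ with $\mathbf x,\mathbf y\ge0$ over $F$. Some term is positive in position $(p,q)$. The other entries of the last column of $Z$ are zero, so the first $p_0$ rows of this term vanish. The remaining $r_0$ terms give a factorization of $Z_0$.
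\end{proof}

For $\varepsilon\ne0$ define the unit upper triangular matrix
\[
A(\varepsilon)=I-\varepsilon C+\varepsilon^2R .
\]
The next lemma holds whether or not $Z$ has a balanced factorization.

\begin{lemma}\label{mono}
Block $(0,4)$ of $A(\varepsilon)^{-1}$ is zero. If $\varepsilon>0$, then $A(\varepsilon)$ is monotone.
\end{lemma}

\begin{proof}
Multiplying out and using (\ref{mass}), one verifies that
\[
A(1)^{-1}=
\begin{bmatrix}
1&\one^T&\one^T&\sigma\one^T-\one^TZ&0\\
&I&U&\sigma\one\one^T-Z&\sigma\one-Z\one\\
&&I&V&\eta\\
&&&I&\one\\
&&&&1
\end{bmatrix}.
\]
This matrix is non-negative, since $\sigma$ is the sum of all entries of $Z$. The passage from $A(1)$ to $A(\varepsilon)$ is a diagonal similarity, which multiplies block $(i,j)$ by $\varepsilon^{j-i}$.
\end{proof}

\section{Complexity Analysis}

For $k$ fixed, or bounded by a polynomial in the order of $A$, deciding whether $A$ is a product of $k$ $M$-matrices belongs to $\ER$. Indeed, take the factors, their inverses and the partial products as unknowns. The requirements are then quadratic equations and sign conditions. In this section we prove the lower bounds.

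\subsection{A fixed number of factors}

We first show how to pass from $k$ factors to $k+1$.

\begin{lemma}\label{pad}
Let $A$ be monotone and $k\ge1$. The matrix
\[
\widehat A=\begin{bmatrix}I&-A\\0&A\end{bmatrix},
\qquad\text{whose inverse is}\qquad
\begin{bmatrix}I&I\\0&A^{-1}\end{bmatrix},
\]
is monotone. It is a product of $k+1$ $M$-matrices over $F$ if and only if $A$ is a product of $k$ $M$-matrices over $F$.
\end{lemma}

\begin{proof}
One direction follows from
$\widehat A=\left[\begin{smallmatrix}I&-I\\0&I\end{smallmatrix}\right]\left[\begin{smallmatrix}I&0\\0&A\end{smallmatrix}\right]$.
For the other, let $\widehat A^{-1}=B_1\cdots B_{k+1}$, where each $B_l$ is an inverse $M$-matrix over $F$. By Lemma \ref{basic}(i) and (ii),
\[
B_l=\begin{bmatrix}D_l&K_l\\0&G_l\end{bmatrix}
\]
with $D_l$ and $K_l$ diagonal. Each $G_l$ is an inverse $M$-matrix, and $A^{-1}=G_1\cdots G_{k+1}$.

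Suppose that $G_{k+1}$ has a positive entry $(i,j)$ with $i\ne j$. The upper right block of $\widehat A^{-1}$ is $I$, so some $K_l$ has a positive entry $(i,i)$. If $l\le k$, then the upper right block of the product is positive in position $(i,j)$, which is false. If $l=k+1$, then Lemma \ref{basic}(i) makes $K_{k+1}$ positive in position $(i,j)$, which is also false. Thus $G_{k+1}$ is diagonal, and it can be absorbed into $G_k$.
\end{proof}

\begin{theorem}\label{two}
Let $\varepsilon>0$ be rational. Then $A(\varepsilon)$ is a product of two $M$-matrices over $F$ if and only if $\rk_F(Z_0)\le r_0$. For every fixed $k\ge2$, it is $\ER$-complete to decide whether a monotone matrix is a product of $k$ $M$-matrices, even if the matrix is unit upper triangular.
\end{theorem}

\begin{proof}
By diagonal similarity we may take $\varepsilon=1$. If $\rk_F(Z_0)\le r_0$, then Lemma \ref{equiv}(c) gives $A(1)=(I-N)(I-N')$. Both factors are $M$-matrices, because $N$ and $N'$ are non-negative and nilpotent.

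Conversely, let $A(1)=MM'$ with $M$-matrices $M,M'$ over $F$. The matrix $A(1)^{-1}$ is block upper triangular, and its diagonal blocks are diagonal matrices. By Lemma \ref{basic}(ii), the same is true of $M^{-1}$ and $M'^{-1}$, and hence of $M$ and $M'$. Replace $(M,M')$ by $(MD,D^{-1}M')$ with a suitable positive diagonal $D$. We then have $M=I-K$ and $M'=I-K'$, where $K,K'\ge0$ are strictly block upper triangular. Comparing the first two block superdiagonals gives
\begin{align*}
K_{i,i+1}+K'_{i,i+1}&=C_{i,i+1},\\
K_{i,i+1}K'_{i+1,i+2}&=R_{i,i+2}+K_{i,i+2}+K'_{i,i+2}\ \ge\ R_{i,i+2}.
\end{align*}
So the first block superdiagonals of $K$ and $K'$ satisfy Lemma \ref{equiv}(d), and $\rk_F(Z_0)\le r_0$.

Hardness for $k=2$ now follows from Theorem \ref{shitov}(i) and Lemma \ref{mono}. For larger $k$, apply Lemma \ref{pad} a total of $k-2$ times.
\end{proof}

We turn to Lorenz's condition. Write a matrix with unit diagonal as $I-A^-+A^+$, where $A^+$ and $-A^-$ contain the positive and the negative off-diagonal entries. If the matrix is strictly diagonally dominant, the other hypotheses of Lorenz's theorem hold automatically \cite{Lorenz,LZ}. His condition then asks for matrices $L,L'$ such that
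\begin{equation}\label{lorenz}
L,L'\ge0,\qquad L+L'=A^-,\qquad LL'\ge A^+ .
\end{equation}

\begin{corollary}
It is $\ER$-complete to decide whether (\ref{lorenz}) is solvable, even for symmetric, strictly diagonally dominant matrices with unit diagonal.
\end{corollary}

\begin{proof}
Membership in $\ER$ is clear. Consider $A(\varepsilon)+A(\varepsilon)^T-I$ with $\varepsilon=1/(1+\one^T(C+R)\one)$. This matrix is strictly diagonally dominant, with $A^-=\varepsilon(C+C^T)$ and $A^+=\varepsilon^2(R+R^T)$. If $N,N'$ satisfy Lemma \ref{equiv}(c), then $L=\varepsilon(N+N'^T)$ and $L'=L^T$ satisfy (\ref{lorenz}).

Conversely, in any solution of (\ref{lorenz}), block $(i,i+2)$ of $LL'$ equals $L_{i,i+1}L'_{i+1,i+2}$. Hence the upper triangular parts of $L/\varepsilon$ and $L'/\varepsilon$ satisfy Lemma \ref{equiv}(d).
\end{proof}

\subsection{An arbitrary number of factors}

Every triangular monotone matrix is a product of sufficiently many $M$-matrices. To treat the unrestricted problem, we therefore close the five blocks into a cycle. We also need to extract information from a product of unknown length. The next lemma does this by cutting the product at a point where a chosen entry is only partly built up.

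\begin{lemma}\label{cut}
Let $B$ be an $n\times n$ matrix with $b_{ii}>3/4$ for all $i$ and $0\le b_{ij}<1/(4\sqrt n)$ for $i\ne j$. Let $u\ne v$ and $b_{uv}>0$. Suppose that $B$ is a product of inverse $M$-matrices over $F$, or that $F=\mathbb R$ and $B$ is a limit of such products. Then $B=ST$ with $S,T\ge0$ over $F$, where
\begin{equation}\label{half}
s_{kk}=1\ \text{ and }\ t_{kk}\ge\tfrac12\ \text{ for all }k,
\qquad
\tfrac13b_{uv}\le s_{uv}t_{vv}\le\tfrac23b_{uv}.
\end{equation}
In particular, $S\le2B$ and $T\le B$.
\end{lemma}

\begin{proof}
The last assertion follows from $s_{ik}t_{kk}\le b_{ik}$ and $s_{kk}t_{kj}\le b_{kj}$.

First let $B$ be a finite product, written in the form (\ref{word}). For $0\le\tau\le1$, its $l$th elementary factor splits as
\[
(I+\tau t_lE_{i_lj_l})\,(I+(1-\tau)t_lE_{i_lj_l}).
\]
Let $S$ be the product of everything to the left of this split, and $T$ the product of everything to the right. As $l$ and $\tau$ increase, we obtain a continuous path of non-negative factorizations $B=ST$, from $(D,D^{-1}B)$ to $(B,I)$.

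Put $d_k=s_{kk}t_{kk}$. Initially $d_k=b_{kk}>3/4$. At every point of the path,
\[
s_{ik}t_{ki}\,d_k=(s_{ik}t_{kk})(s_{kk}t_{ki})\le b_{ik}b_{ki}.
\]
Hence, as long as all $d_k\ge1/2$, we have
\[
d_i=b_{ii}-\sum_{k\ne i}s_{ik}t_{ki}\ge\frac34-\frac{2n}{16n}=\frac58 .
\]
By continuity, all $d_k\ge1/2$ along the whole path.

The number $s_{uv}t_{vv}$ moves continuously from $0$ to $b_{uv}$. It therefore lies between $b_{uv}/3$ and $2b_{uv}/3$ for some $l$ and some rational $\tau$. The corresponding $S$ and $T$ are over $F$. Dividing column $k$ of $S$ by $s_{kk}$, and multiplying row $k$ of $T$ by the same number, gives (\ref{half}).

Now let $B$ be the limit of finite products $B^{(\nu)}$. For large $\nu$ these satisfy the hypotheses, so they have factorizations with (\ref{half}). The factors are bounded by $2B^{(\nu)}$, and a convergent subsequence gives the required $S$ and $T$.
\end{proof}

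\begin{theorem}[Main Theorem]\label{main}
Fix a rational $\delta\in(0,1]$. From $(Z_0,r_0)$ one can compute in polynomial time a rational, irreducible, symmetric positive definite monotone matrix $A$ of order $n$, with $\|A-I\|_\infty<\delta$, such that the following are equivalent for every $F$:
\begin{enumerate}
\item[(a)] $\rk_F(Z_0)\le r_0$;
\item[(b)] $A$ is a product of $14$ $M$-matrices over $F$;
\item[(c)] $A$ is a product of finitely many $M$-matrices over $F$.
\end{enumerate}
For $F=\mathbb R$ they are also equivalent to
\begin{enumerate}
\item[(d)] $A$ is a limit of products of $M$-matrices.
\end{enumerate}
In particular, over $\mathbb R$, deciding (c) or (d) is $\ER$-hard for such matrices.

The same statements hold with $7$ in place of $14$ if, instead of being symmetric positive definite, $A$ is required to have an inverse with unit diagonal and determinant $1$.
\end{theorem}

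\begin{proof}
\emph{Step 1: the matrices.} Let $v$ be the single index in block $0$, and $u$ the single index in block $4$. Let $\mu\ge1$ be the largest entry of $C+R$, and put
\[
\varepsilon=\frac{\delta}{200n\mu^2},\qquad
\theta=3\mu\varepsilon,\qquad
H=I+\varepsilon C+\varepsilon^2R+\varepsilon E_{uv}.
\]
Since $H=A(-\varepsilon)+\varepsilon E_{uv}$, Lemma \ref{mono} gives
\[
\det H=1+\varepsilon\,\bigl(A(-\varepsilon)^{-1}\bigr)_{vu}=1 .
\]
We take $A=B^{-1}$, with $B=HH^T$ for the symmetric version and $B=H$ for the other. In both cases $B\ge H\ge0$. The blocks $(0,1)$, $(1,2)$, $(2,3)$, $(3,4)$ and $(4,0)$ of $H$ are positive. Thus $A$ is monotone and irreducible.

The entries of $H-I$ are at most $\mu\varepsilon$, and those of $HH^T-I$ are at most $2\mu\varepsilon+n\mu^2\varepsilon^2\le\theta$. Hence
\begin{equation}\label{small}
0\le B-I\le\theta\one\one^T,\qquad n\theta\le\delta/50,\qquad n\theta^2<\varepsilon/20 .
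\end{equation}
In particular, $\|A-I\|_\infty\le n\theta/(1-n\theta)<\delta$.

The five block rows of $H$ are supported in the block columns
\[
\{0,1,2\},\quad\{1,2,3\},\quad\{2,3,4\},\quad\{3,4\},\quad\{4,0\},
\]
respectively. It follows that, for both choices of $B$,
\begin{equation}\label{zeros}
B_{03}=0,\quad B_{30}=0,\quad B_{14}=0,\quad B_{41}=0,\qquad B_{13}=\varepsilon^2Z .
\end{equation}
Moreover, all entries of $B_{01}$, $B_{34}$ and $B_{40}$ are at least $\varepsilon$.

\emph{Step 2: (a) implies (b).} For $i\ne j$ and $W\ge0$, let $G_{ij}(W)$ be the identity with $\varepsilon W$ inserted in block $(i,j)$. Its inverse is obtained by changing the sign of that block, and is an $M$-matrix. By Lemma \ref{equiv}, there is a balanced factorization $Z=XY$ over $F$. We claim that
\begin{equation}\label{seven}
H=G_{23}(V-Y)\,G_{12}(X)\,G_{01}(\one^T)\,G_{40}(1)\,G_{34}(\one)\,G_{23}(Y)\,G_{12}(U-X).
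\end{equation}

Expand the right-hand side in powers of $\varepsilon$. The linear terms add up to $\varepsilon(C+E_{uv})$. The product of two off-diagonal blocks can be nonzero only for the factors in positions $(1,5)$, $(2,6)$ and $(3,7)$. These contribute $(V-Y)\one$ to block $(2,4)$, $XY$ to block $(1,3)$, and $\one^T(U-X)$ to block $(0,2)$. By (\ref{three}), the quadratic terms add up to $\varepsilon^2R$. The three pairs have no position in common, so there are no terms of higher degree. This proves (\ref{seven}).

Thus $H^{-1}$ is a product of $7$ $M$-matrices over $F$, and $(HH^T)^{-1}$ is a product of $14$. The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are trivial.

\emph{Step 3: (c), or (d) with $F=\mathbb R$, implies (a).} By (\ref{small}), Lemma \ref{cut} applies to $B$. Let $B=ST$ be the factorization that it provides. For $i\ne j$ we have
\begin{equation}\label{entry}
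b_{ij}=t_{ij}+s_{ij}t_{jj}+\rho_{ij},
\qquad
0\le\rho_{ij}=\sum_{k\ne i,j}s_{ik}t_{kj}\le2n\theta^2<\frac{\varepsilon}{10}.
\end{equation}
Since $b_{uv}\ge\varepsilon$, relations (\ref{half}) and (\ref{entry}) show that both $s_{uv}>0$ and $t_{uv}>0$.

Let $a$ be any index in block $1$, and $c$ any index in block $3$. We use the four zero blocks in (\ref{zeros}).
\begin{itemize}
\item From $s_{uv}t_{va}\le b_{ua}=0$ we get $t_{va}=0$. As $b_{va}\ge\varepsilon$, (\ref{entry}) gives $s_{va}>0$. Then $s_{va}t_{ac}\le b_{vc}=0$ gives $t_{ac}=0$.
\item From $s_{cu}t_{uv}\le b_{cv}=0$ we get $s_{cu}=0$. As $b_{cu}\ge\varepsilon$, (\ref{entry}) gives $t_{cu}>0$. Then $s_{ac}t_{cu}\le b_{au}=0$ gives $s_{ac}=0$.
\end{itemize}
Thus $T_{13}=0$ and $S_{13}=0$. Also $T_{03}\le B_{03}=0$ and $S_{14}\le2B_{14}=0$. Only one term remains in block $(1,3)$ of the product:
\[
\varepsilon^2Z=B_{13}=\sum_{j=0}^4S_{1j}T_{j3}=S_{12}T_{23}.
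\]
This is a non-negative factorization over $F$ with inner dimension $r$. Lemma \ref{equiv} now gives (a), and hardness follows from Theorem \ref{shitov}(i).
\end{proof}

\section{Short products and the embedding problem}

If $B=A^{-1}$ has the form (\ref{word}), then $B\ge D$ and $\det B=\det D$. This gives Goodman's inequality \cite{Goodman},
\begin{equation}\label{goodman}
\det B\le\prod_ib_{ii}.
\end{equation}
The matrix $H$ of Theorem \ref{main} attains equality. We show that polynomially many factors suffice whenever equality holds. In this section $n$ is the order of an arbitrary matrix.

\begin{theorem}\label{short}
Let $A$ be monotone of order $n$, and suppose that $B=A^{-1}$ attains equality in (\ref{goodman}). If $A$ is a limit of products of $M$-matrices, then $B$ has the form (\ref{word}) with $m\le n^3$. On this class of matrices, recognizing products of $M$-matrices is $\ER$-complete.
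\end{theorem}

\begin{proof}
Consider a product $W=\prod_{l=1}^m(I+t_lE_{i_lj_l})$ with $t_l\ge0$. Regard factor $l$ as an edge of weight $t_l$, with tail $i_l$ and head $j_l$. A \emph{walk} is a subsequence of the factors in which the head of each edge is the tail of the next. Its weight is the product of the weights of its edges. Then $w_{ij}$ is the total weight of the walks from $i$ to $j$, where the empty walk is counted for $i=j$.

Let $\widehat w_{ij}$ be the total weight of the nonempty walks from $i$ to $j$ whose edges have distinct heads. Put $\pi(W)=\prod_iw_{ii}$. We claim that
\begin{equation}\label{loops}
\widehat W\le W-I\le\pi(W)\,\widehat W .
\end{equation}
The first inequality is clear. For the second, take a nonempty walk. Keep its first edge, delete the part up to the last visit to the head of that edge, and repeat this on the rest of the walk. The retained edges form a walk with distinct heads. The deleted parts are closed walks, possibly empty, one at each of these heads. Together these data determine the original walk. The closed walks at $j$ have total weight $w_{jj}\ge1$, which proves (\ref{loops}).

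Taking diagonal entries in (\ref{loops}) gives
\begin{equation}\label{pi}
\pi(W)\le\exp\bigl(\pi(W)\tr\widehat W\bigr).
\end{equation}
Suppose that $\tr\widehat W<\frac12\log2$. Then (\ref{pi}) excludes $\pi(W)=2$. It does so also when all $t_l$ are multiplied by a common factor in $[0,1]$. By continuity $\pi(W)<2$, and so
\begin{equation}\label{pi2}
1\le\pi(W)\le\exp(2\tr\widehat W).
\end{equation}

For fixed $j$, the matrix $\widehat W$ is an affine function of the vector of weights of the edges with head $j$. By Carath\'eodory's theorem for cones in $\mathbb R^{n\times n}$, these weights can be replaced by non-negative ones, at most $n^2$ of them nonzero, without changing $\widehat W$. Doing this for $j=1,\dots,n$ gives a product $W'$ of at most $n^3$ factors with $\widehat{W'}=\widehat W$.

Now let $B_\nu=D_\nu W_\nu$ be products of the form (\ref{word}) that converge to $B$. The number $\pi(W_\nu)$ is the product of the diagonal entries of $B_\nu$ divided by $\det B_\nu$. It therefore tends to $1$, and so does each diagonal entry of $W_\nu$. Hence $D_\nu$ tends to the diagonal part $D$ of $B$, and $W_\nu\to D^{-1}B$. By (\ref{loops}), $\widehat W_\nu\to D^{-1}B-I$, a matrix with zero diagonal.

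The short products $W'_\nu$ thus satisfy $\pi(W'_\nu)\to1$ by (\ref{pi2}), and $W'_\nu\to D^{-1}B$ by (\ref{loops}). Their weights are bounded by their entries. Along a subsequence, the edges are the same and the weights converge. This proves the first assertion.

Consequently, a matrix in this class is a product of $M$-matrices exactly when it is a product of $n^3+1$ of them. The problem is therefore in $\ER$. It is $\ER$-hard by the last part of Theorem \ref{main}.
\end{proof}

\begin{corollary}
Deciding whether a rational stochastic matrix $P$ is embeddable is $\ER$-hard, even if $P$ is irreducible, reversible and has only positive eigenvalues. On the stochastic matrices with $\det P=\prod_ip_{ii}>0$, the problem is $\ER$-complete.
\end{corollary}

\begin{proof}
Take $P=\diag(B\one)^{-1}B$, with $B$ as in the proof of Theorem \ref{main}. By Lemma \ref{embed}, $P$ is embeddable if and only if $\rk_{\mathbb R}(Z_0)\le r_0$. For $B=HH^T$, the matrix $P$ is reversible and is similar to a positive definite matrix. For $B=H$, it satisfies $\det P=\prod_ip_{ii}>0$.

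For any stochastic $P$ with this last property, Lemma \ref{embed} and Theorem \ref{short} show that $P$ is embeddable exactly when $P^{-1}$ is a product of $n^3+1$ $M$-matrices. This gives membership in $\ER$.
\end{proof}

\section{Examples}

Theorems \ref{two} and \ref{main} hold over every subfield of $\mathbb R$. They therefore have consequences that need no assumption from complexity theory.

\begin{example}\normalfont
Chistikov et al.\ \cite{CKMSW} constructed a rational $6\times11$ matrix $Z_0$ with $\rk_{\mathbb R}(Z_0)=5$ and $\rk_{\mathbb Q}(Z_0)=6$. With $r_0=5$, Theorem \ref{main} gives a rational symmetric positive definite monotone matrix of order $27$. It is a product of $14$ real $M$-matrices, but it is not a product of any number of rational $M$-matrices. Theorem \ref{two} gives a rational matrix of the same order that is a product of two real $M$-matrices but not of two rational ones.
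\end{example}

\begin{example}\normalfont
Let $\alpha$ be a real algebraic number. After a rational affine change of variable, we may assume that $\alpha$ is the only root in $[0,1]$ of its minimal polynomial $c_0+c_1x+\dots+c_dx^d$. Apply Theorem \ref{shitov}(ii) to the system
\[
x_{j+1}=x_1x_j\quad(1\le j<d),\qquad c_0+c_1x_1+\dots+c_dx_d=0 .
\]
Theorem \ref{main} then gives a rational symmetric positive definite monotone matrix that is a product of $M$-matrices over $F$ if and only if $\alpha\in F$.
\end{example}

\begin{example}\normalfont
The system $x_1^2=1/2$, $x_{j+1}^2=x_j$ for $1\le j<m$, has a unique solution in $[0,1]^m$. Its last coordinate has degree $2^m$ over $\mathbb Q$. We obtain a rational product of $M$-matrices whose order and bit length are polynomial in $m$. In every factorization of it into $M$-matrices, the entries generate a field of degree at least $2^m$.
\end{example}

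\section{Conclusions}

For every fixed $k\ge2$, recognizing products of $k$ $M$-matrices is polynomial-time equivalent to deciding the real solvability of polynomial systems, and so is checking Lorenz's condition. Allowing arbitrarily many factors, or limits of products, does not make the problem easier, even for well conditioned symmetric matrices. Unless $\mathrm P=\ER$, there is no polynomial-time test for these products or for embeddable stochastic matrices. Unless $\mathrm{NP}=\ER$, there are not even short certificates that can be checked in polynomial time. This is a reason to prefer eigensolvers that, like the one in \cite{Liu}, work with the monotone matrix directly.

Two cases are not settled here. For symmetric matrices, Theorem \ref{main} gives $\ER$-completeness for each fixed $k\ge14$, but we do not treat $2\le k\le13$. For an unrestricted number of factors, we have proved membership in $\ER$ only for the class in Theorem \ref{short}.

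\end{document}
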